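# EFFICIENT RECURSIVE ESTIMATION IN NONLINEAR REGRESSION WITH UNKNOWN STATIONARY ERGODIC ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A smooth nonlinear regression is studied whose errors form an arbitrary stationary ergodic sequence of unknown law. The regressors are independent of the errors and strongly mixing at a polynomial rate. The derivatives of the regression function have all moments, and the parameter is identified, with nondegenerate gradient, apart from an additive intercept. A single recursive estimator is proven strongly consistent and root-$n$ consistent for all such errors. If the Fisher information of one error given all the others is finite, the model is locally asymptotically normal, and the estimator attains the bound that would apply if the law of the error process were known up to location. If this information is infinite and the regression gradient has a positive spectrum, the estimation error is $o_P(n^{-1/2})$. The errors need satisfy no mixing, moment or linearity condition, and the number of stored quantities may grow arbitrarily slowly.

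AMS Subject Classification: 62L20, 62F12, 62J02, 62M10.

Key Words and Phrases: Recursive estimation, adaptive estimation, nonlinear regression, dependent errors, local asymptotic normality.

## 1. Introduction.

This paper asks how accurately a regression parameter can be estimated, and estimated recursively, when the errors are known only to be stationary and ergodic. One observes $(Z_t,Y_t)$, $t=1,2,\ldots$, where

$$Y_t=F(Z_t,\theta)+e_t, \tag{1.1}$$

$F$ is known, and $\theta\in\mathbb R^p$ is not.

Albert and Gardner (1967) proposed a Gauss–Newton correction after each observation, so that the data need not be stored. To prove convergence they projected the estimate into a set lying close to $\theta$. Ruppert (undated) dispensed with this prior knowledge, under global conditions on the least-squares criterion. He also let the regressors and errors be dependent, subject to a maximal inequality. His conclusion is strong consistency. Later recursions, such as those of Cénac, Godichon-Baggioni and Portier (2020), reach the least-squares variance for independent data. Least squares, however, uses neither the dependence among the errors nor the shape of their distribution.

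The natural standard, going back to Stein (1956), is the accuracy available to someone who knows the law of the errors. It has been attained in two kinds of models. In the first, the errors are iid with unknown density (Fabian (1973), Stone (1975), Bickel (1982)), or are produced from such innovations by a mechanism with finitely many parameters (Kreiss (1987), Steigerwald (1992), Drost, Klaassen and Werker (1997), Robinson (2005)). In the second, the spectrum is unknown and the target is generalized least squares, which gives the information bound for Gaussian errors (Hannan (1971), Hidalgo and Robinson (2002)). I know of no such result, recursive or not, in which the whole law of the error process is unknown.

We obtain one for smooth, identified models with mixing regressors independent of the errors (A1 to A4 below). The governing quantity is the Fisher information $J$ of $e_0$ given all other errors, past and future. When $J<\infty$, Theorem 3.1 establishes local asymptotic normality and identifies the information matrix $\mathcal I$. Theorem 4.1 gives one recursive estimator, needing no bound on $\theta$, for which

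$$n^{1/2}(\hat\theta_n-\theta)\to N(0,\mathcal I^{-1})$$

whenever $J<\infty$. When $J=\infty$ the estimator is still root-$n$ consistent, and under a spectral condition on the regressors (A5) the limit is zero. For independent regressors A5 is automatic, and $\mathcal I$ is $J$ times the covariance matrix of the gradient of $F$.

The difficulty is that the ergodic theorem has no rate, so the law of the errors cannot be learned at any guaranteed speed. We therefore condition on the errors and fit the estimating function to their realized path. All the rates we need then come from the regressors, with one exception: the fit must not report more information than there is. Integration by parts turns this requirement into a law of large numbers for nearly orthogonal variables, which has a rate however dependent the errors are.

Several ingredients are borrowed. Holding the linearization point fixed over long blocks is Ruppert's device. Goldenshluger and Polyak (1993) and Robinson and Hidalgo (1997) used random regressors to overcome badly behaved noise. Newey (1988) adapted to an iid error law with a growing list of moment conditions, and Feuerverger (1990) used trigonometric moments for parametric time series. The definition of $J$ follows Huber (1964).

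The results are asymptotic for each fixed error law. The tuning is chosen for ease of proof, and no claim is made about moderate samples.

## 2. Notation and assumptions.

Stationary sequences are extended to $t\in\mathbb Z$, and all functions are measurable. A prime denotes transposition, $\otimes$ the Kronecker product, $\|\cdot\|$ the Euclidean norm, and $\|\cdot\|_q$ the $L^q$ norm. Dots on $F$ denote derivatives in the parameter. Conditioning on $e$ means conditioning on the whole error sequence. The nonrandom constant $C$ may change from line to line.

**A1.** $\{e_t\}$ is real, stationary and ergodic, and is independent of $\{Z_t\}$.

**A2.** $\{Z_t\}$ is stationary, with strong mixing coefficients $\alpha(j)=O(j^{-\beta})$ for some $\beta>1$.

**A3.** $F(z,\cdot)$ is three times continuously differentiable on $\mathbb R^p$. On each compact set, the suprema of the norms of the first three derivatives of $F(Z_0,\cdot)$ have finite moments of all orders.

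NOTATION. Put
$$\mu=E\dot F(Z_0,\theta),\qquad b_t=\dot F(Z_t,\theta)-\mu,\qquad R(j)=Eb_0b_j'.$$
Let $U_t$ be one plus the sum of the three suprema in A3, taken at $Z_t$ over $\|x\|\le\|\theta\|+1$.

**A4.** $R(0)$ is nonsingular, and for $x\ne\theta$ the variable $F(Z_0,x)-F(Z_0,\theta)$ is not almost surely constant.

The next assumption is used only when the information is infinite.

**A5.** For every $h\ne0$ in $\mathbb R^p$ and every $\lambda$, $\;m_h(\lambda)=\sum_j h'R(j)h\,e^{ij\lambda}>0$.

REMARKS. The errors may have any location, so an additive intercept is absorbed in them. Some randomness in the design is indispensable. Suppose $Z_t$ has period $M$. Add to iid normal errors the periodic sequence $F(Z_t,x)-F(Z_t,\theta)$, shifted by a uniformly random phase. The resulting errors are stationary and ergodic, yet with probability $1/M$ the data are those of parameter $x$ with iid errors. No estimator is consistent in both cases.

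By Davydov's (1968) inequality, functions $\xi$ of $\{Z_i:i\le0\}$ and $\zeta$ of $\{Z_i:i\ge j\}$ satisfy
$$|\mathrm{Cov}(\xi,\zeta)|\le12\,\alpha(j)^{1-2/q}\|\xi\|_q\|\zeta\|_q.$$
Fix $q>2$ and $0<\gamma\le1$ such that $\alpha(j)^{1-2/q}=O(j^{-1-\gamma})$. Then, for real functions $w_t$ of $e$,

$$\sum_{|j|>L}\|R(j)\|=O(L^{-\gamma}),\qquad E\Big(\Big\|\sum_t w_tb_t\Big\|^2\,\Big|\,e\Big)\le C\sum_t w_t^2. \tag{2.1}$$

The sequence $\{(Z_t,e_t)\}$ is ergodic, being the product of a mixing sequence and an ergodic one.

NOTATION. A *monomial* is a function $\cos(u'y)$ or $\sin(u'y)$ of $y\in\mathbb R^{\mathbb Z}$, where $u$ is a rational sequence with finitely many nonzero terms. Let $\mathcal T$ be the real linear span of the monomials. It is an algebra of bounded functions that generates the product $\sigma$-field, so it is dense in $L^2$ of any probability measure.

For $\psi\in\mathcal T$, let $\psi_t(y)$ be $\psi$ evaluated at the shifted sequence $(y_{t+j})_j$. Let $\partial_j\psi_t(y)$ be its derivative in $y_{t+j}$. When the argument is omitted it is $e$. Define

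$$J=\sup\{(E\,\partial_0\psi_0)^2:\ \psi\in\mathcal T,\ E\psi_0^2\le1\}\le\infty. \tag{2.2}$$

List the monomials, repeating the constant when necessary, so that the $i$th has $u_j=0$ for $|j|>i$ and $\sum_j|u_j|\le i$.

NOTATION. Let $n_k=k!$. Choose any integers $L_k\uparrow\infty$ with $L_1=1$ and $L_{k+1}\le L_k+1$, and put $K_k=1+\lfloor\log L_k\rfloor$. Given $n$, let $k$ satisfy $n_{k+1}\le n<n_{k+2}$, and write $L=L_k$, $K=K_k$. Let $\phi$ be the vector of the first $K$ monomials.

The symbol av denotes the average over $t$ in
$$\mathcal N=\{t:\ n_k+2L<t\le n-2L\},$$
and $N$ is the size of $\mathcal N$. Since $n_k/n\to0$, we have $N\sim n$, and the ergodic theorem applies to av.

Write $X\lesssim X'$ if almost surely $X=O(K^CX')$. Note that $K^CL^{-\gamma}\to0$ for every $C$, and that $L\le k=O(\log n)$. Finally, $\eta_n$ stands for $n^{-1/2}(\log n)^C$.

## 3. General results.

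Assumptions A1 to A4 are in force throughout.

**LEMMA 3.1.** *Suppose $J<\infty$. There is a stationary sequence $s_t$ of functions of $e$, with $Es_t=0$ and $Es_t^2=J$, such that*

$$E(\Xi\,\partial_j\psi_t)=E(\Xi\,\psi_t\,s_{t+j}) \tag{3.1}$$

*for all $\psi\in\mathcal T$ and all square integrable functions $\Xi$ of $\{e_i:i\ne t+j\}$. Moreover, $(e_1,\ldots,e_n)$ has a density $p_n$, and the weak derivative of $p_n^{1/2}$ in its $t$th argument is $-\frac12s_{t,n}p_n^{1/2}$, where $s_{t,n}=E(s_t\mid e_1,\ldots,e_n)$.*

PROOF. By (2.2), $\psi_0\mapsto E\partial_0\psi_0$ is a well-defined linear functional of norm $J^{1/2}$ on a dense subspace of $L^2$. Let $s_0$ represent it, and let $s_t$ be the shifts of $s_0$. This gives (3.1) with $\Xi=1$, and $\psi=1$ gives $Es_t=0$. Applying the identity to products gives (3.1) for trigonometric $\Xi$ not involving $e_{t+j}$. The general case follows by density.

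Let $\nu$ be the law of $(e_1,\ldots,e_n)$. By (3.1), the distributional derivative of $\nu$ in its $t$th argument has the same Fourier transform as $-s_{t,n}\nu$, first at rational points and then everywhere by continuity. The two are therefore equal. Hence translation of $\nu$ is Lipschitz in total variation, so its mollifications converge in total variation and $\nu$ has a density. The last assertion follows from the chain rule for $(p_n+\varepsilon)^{1/2}$ as $\varepsilon\downarrow0$. □

REMARK. The same argument applies to the conditional law of $e_0$ given the other errors. It shows that $J$ is the expected Fisher information for location of that law, and that $s_0$ is its score.

NOTATION. When $J<\infty$, define
$$\mathcal I=\sum_jR(j)\,Es_0s_j,\qquad \Delta_n=n^{-1/2}\sum_{t=1}^n b_ts_t.$$

**LEMMA 3.2.** *For each $k$, let there be given at most $(k+1)^C$ sequences $W_t=w_t(Z_t,Z_{t+j},e)$, each with its own $|j|\le L_k$, such that $E(|W_t|^q\mid e)\le C$. Then almost surely, uniformly over these sequences,*
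$$\mathrm{av}\,\{W_t-E(W_t\mid e)\}=O(\eta_n).$$

PROOF. By Davydov's inequality, the sum of $W_t$ over an interval of length $l$ has conditional variance at most $CLl$. The Rademacher–Menshov inequality, in the form of Serfling (1970), then bounds the mean square of the largest centered partial sum up to time $n_{k+2}$ by $CLn_{k+2}\log^2n_{k+2}$. By Chebyshev's inequality, a union bound and the Borel–Cantelli lemma, all these partial sums are almost surely $O(k^Cn_{k+2}^{1/2}\log n_{k+2})$. Now use $n_{k+2}\le(k+2)n$. □

NOTATION. With $\phi_t^c=\phi_t-\mathrm{av}\,\phi$, put

$$g=\mathrm{av}\,(b_t\otimes\phi_t^c),\qquad G=\sum_{|j|\le K}R(j)\otimes\mathrm{av}\,\partial_j\phi_t,$$

$$V=N\,\mathrm{Var}(g\mid e)=N^{-1}\sum_{t,i\in\mathcal N}R(i-t)\otimes\phi_t^c\phi_i^{c\prime},$$

$$\Omega=V+K^{-1}I,\qquad \mathcal I_n=G'\Omega^{-1}G.$$

The matrices $G$, $\Omega$ and $\mathcal I_n$ are functions of the errors alone. We have $\|G\|+\|\Omega^{-1}\|\le CK^C$, $E(g\mid e)=0$, and, by (2.1), $E\|g\|^2\le CK/N$.

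**LEMMA 3.3.** *Almost surely, the smallest eigenvalue of $\mathcal I_n$ is bounded away from zero for large $n$. If $J=\infty$ and A5 holds, it tends to infinity.*

PROOF. Fix a unit vector $h$ and $\psi\in\mathcal T$, and put $r(j)=h'R(j)h$. For large $K$, let $c$ be the Kronecker product of $h$ with the coefficient vector of $\psi$, padded with zeros. Then $\|c\|$ is fixed and

$$c'g=\mathrm{av}\,\{h'b_t(\psi_t-\mathrm{av}\,\psi)\}. \tag{3.2}$$

For every $h_1$ we have $h_1'\mathcal I_nh_1\ge2c'Gh_1-c'\Omega c$. By the ergodic theorem and (2.1), the right side converges almost surely, uniformly for $\|h_1\|=1$, to an affine function of $h_1$. Its value at $h_1=h$ is

$$Q(h,\psi)=\sum_jr(j)\{2E\partial_j\psi_0-\mathrm{Cov}(\psi_0,\psi_j)\}.$$

Suppose that for each unit $h$ some $\psi$ has $Q(h,\psi)>A$. A finite covering of the sphere then shows that the smallest eigenvalue of $\mathcal I_n$ is eventually at least $A$.

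For the first assertion, take a rational $u>0$ with $E\cos(ue_0)>0$, and let $\psi=\varepsilon\sin(uy_0)$. Then
$$Q(h,\psi)\ge2\varepsilon u\,r(0)\,E\cos(ue_0)-C\varepsilon^2.$$
By A4 this is positive, uniformly in $h$, for small $\varepsilon$.

For the second, let $m_*=\min_\lambda m_h(\lambda)>0$. Since $J=\infty$, for any $\varepsilon>0$ there is $\chi\in\mathcal T$ with $E\partial_0\chi_0=1$ and $E\chi_0^2\le\varepsilon$. Let $w(\lambda)=\sum_lw_le^{il\lambda}$ run through real even trigonometric polynomials converging uniformly to $1/m_h$. Take $\psi_0=a\sum_lw_l\chi_l$, where $a=m_*/\varepsilon$. Then

$$\sum_jr(j)E\partial_j\psi_0=a\sum_i\Big\{\sum_lr(i+l)w_l\Big\}E\partial_i\chi_0\to a,$$

because the sum over $i$ is finite and the braces contain the Fourier coefficients of $m_hw$. By the spectral representation of $\{\chi_t\}$,

$$\sum_jr(j)\,\mathrm{Cov}(\psi_0,\psi_j)\le a^2\varepsilon\max_\lambda m_hw^2\to a.$$

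Thus $\sup_\psi Q(h,\psi)\ge m_*/\varepsilon$, and $\varepsilon$ is arbitrary. □

The next lemma shows that fitting to the realized errors recovers the information and does not exceed it.

**LEMMA 3.4.** *Suppose $J<\infty$. Then, in probability,*
$$\mathcal I_n\to\mathcal I\qquad\text{and}\qquad n^{1/2}G'\Omega^{-1}g-\Delta_n\to0.$$
*The matrix $\mathcal I$ is positive definite, and $\Delta_n\to N(0,\mathcal I)$ in law.*

PROOF. Put
$$\sigma_t=E(s_t\mid e_i,\ i\le t+2L),\qquad S=N^{-1/2}\sum_{t\in\mathcal N}b_t\sigma_t.$$
By martingale convergence, $\|\sigma_0-s_0\|_2\to0$. Hence (2.1) gives $S-\Delta_n\to0$ in $L^2$. Together with the mean ergodic theorem, it also gives
$$\Sigma_n=\mathrm{Var}(S\mid e)=N^{-1}\sum_{t,i\in\mathcal N}R(i-t)\sigma_t\sigma_i\to\mathcal I\quad\text{in }L^1.$$

We first compare $G$ with
$$\tilde G=\mathrm{Cov}(N^{1/2}g,S\mid e)=N^{-1}\sum_{t,i\in\mathcal N}R(i-t)\otimes\phi_t^c\sigma_i.$$
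Fix $|j|\le L$, let $\psi$ be the constant $1$ or a component of $\phi$, and put
$$D_t=\psi_t\sigma_{t+j}-\partial_j\psi_t.$$
Since $K\le L$, both $\psi_t$ and $D_t$ are functions of $\{e_i:i\le t+j+2L\}$. By (3.1), $E(D_t\mid e_i,\ i<t+j)=0$. Therefore $D_t$ and $D_{t'}$ are orthogonal when $|t-t'|>2L$, and

$$\|\mathrm{av}\,D_t\|_2\le CK(L/N)^{1/2}. \tag{3.3}$$

Group the terms of $\tilde G$ by the lag $j=i-t$. For $|j|\le L$ use (3.3); the case $\psi=1$ disposes of the centering of $\phi_t$. The terms missing at the ends of $\mathcal N$ have total $L^1$ norm $O(K^CL/N)$. By (2.1), the lags $|j|>L$ contribute $O(K^CL^{-\gamma})$. Thus

$$E\|\tilde G-G\|=O(K^CL^{-\gamma}). \tag{3.4}$$

Now fix $h$ and consider the quadratic function of $c$

$$\mathcal Q(c)=E\{(h'S-N^{1/2}c'g)^2\mid e\}+\|c\|^2/K=h'\Sigma_nh-2c'\tilde Gh+c'\Omega c.$$

It is minimized at $c^*=\Omega^{-1}\tilde Gh$, and
$$\mathcal Q(c^*)=h'(\Sigma_n-\tilde G'\Omega^{-1}\tilde G)h.$$
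For the $c$ of (3.2), inequality (2.1) gives
$$\mathcal Q(c)\le C\,\mathrm{av}\,(\sigma_t-\psi_t+\mathrm{av}\,\psi)^2+\|c\|^2/K.$$
Hence $\limsup E\mathcal Q(c^*)\le C\|s_0-\psi_0\|_2^2$ for every $\psi\in\mathcal T$, and so $E\mathcal Q(c^*)\to0$. As $h$ is arbitrary, in probability,
$$\tilde G'\Omega^{-1}\tilde G\to\mathcal I,\qquad N^{1/2}\tilde G'\Omega^{-1}g-S\to0.$$
By (3.4) and the bounds preceding Lemma 3.3, $\tilde G$ may be replaced by $G$. This proves the first two assertions, and Lemma 3.3 shows that $\mathcal I$ is positive definite.

For the last assertion we use the theorem of Dedecker and Rio (2000). Let $X_t$ be stationary, ergodic, centered, square integrable, and adapted to a stationary filtration $\mathcal M_t$. If $\sum_{j>0}\|X_0E(X_j\mid\mathcal M_0)\|_1<\infty$, then $n^{-1/2}\sum_{t\le n}X_t$ is asymptotically normal with variance $\sum_jEX_0X_j$.

Take $X_t=h'b_ts_t$, and let $\mathcal M_t$ be generated by $e$ and $\{Z_i:i\le t\}$. By independence and Davydov's inequality,
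$$\|X_0E(X_j\mid\mathcal M_0)\|_1\le J\,E\big|h'b_0\,E(h'b_j\mid Z_i,\ i\le0)\big|=O(j^{-1-\gamma}).\qquad\square$$

NOTATION. Let $P_{n,h}$ be the law of $(Z_t,Y_t)_{t\le n}$ when, in (1.1), $\theta$ is replaced by $\theta+n^{-1/2}h$ and $e_t$ by $e_t-n^{-1/2}\mu'h$.

**THEOREM 3.1.** *Under A1 to A4, if $J<\infty$, then for each $h\in\mathbb R^p$, under $P_{n,0}$,*

$$\log\frac{dP_{n,h}}{dP_{n,0}}=h'\Delta_n-\tfrac12h'\mathcal Ih+o_P(1),\qquad \Delta_n\to N(0,\mathcal I).$$

PROOF. Put $\kappa=h'\mathcal Ih$. For $0\le v\le1$ let
$$d_t(v)=F(Z_t,\theta+vn^{-1/2}h)-F(Z_t,\theta)-vn^{-1/2}\mu'h.$$
Its derivative in $v$ is $n^{-1/2}h'b_t+\rho_t$, where $|\rho_t|\le CU_t/n$.

Let $f_v$ be the square root of the density of $P_{n,vh}$ with respect to the product of the law of the regressors and Lebesgue measure. For fixed regressors it is a translate of $p_n^{1/2}$. By Lemma 3.1 it is continuously differentiable in $v$ in the $L^2$ sense, with derivative $\frac12\Lambda_vf_v$. Under $P_{n,vh}$,
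$$\Lambda_v=\sum_t(n^{-1/2}h'b_t+\rho_t)s_{t,n},$$
and therefore

$$\Lambda_v-h'\Delta_n=n^{-1/2}\sum_th'b_t(s_{t,n}-s_t)+\sum_t(\rho_t-E\rho_t)s_{t,n}+(E\rho_0)\sum_ts_{t,n}.$$

Each term tends to zero in $L^2$, uniformly in $v$. For the first, use (2.1) and martingale convergence. The second has mean square $O(1/n)$ by Davydov's inequality. The third has norm at most $C\|n^{-1}\sum_ts_t\|_2$, which tends to zero by the ergodic theorem.

For $\psi\in\mathcal T$, consider the statistic
$$T_n=n^{-1/2}\sum_th'b_t\,\psi_t\big((Y_i-F(Z_i,\theta))_i\big),$$
summed over those $t$ for which only observations $1,\ldots,n$ are involved. Under $P_{n,vh}$ the argument of $\psi_t$ is $e+d(v)$. Taylor's formula, the mean ergodic theorem and (3.1) give

$$T_n=n^{-1/2}\sum_{t\le n}h'b_t\psi_t+v\sum_jh'R(j)h\,E\psi_0s_j+o(1)$$

in $L^2$, uniformly in $v$. By (2.1), the two main terms differ from $h'\Delta_n$ and $v\kappa$ by at most $C\|\psi_0-s_0\|_2$ in $L^2$. Letting $\psi$ approach $s_0$ sufficiently slowly with $n$, we obtain statistics $T_n$ such that $T_n=h'\Delta_n+o_P(1)$ under $P_{n,0}$ and

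$$\sup_{0\le v\le1}\int(\Lambda_v-T_n+v\kappa)^2f_v^2\to0. \tag{3.5}$$

For $A>0$ put
$$\tilde f_v=f_v\exp(-vT_n/2+v^2\kappa/4)\,1\{|T_n|\le A\}.$$
Its derivative in $v$ is $\frac12(\Lambda_v-T_n+v\kappa)\tilde f_v$, and the factor multiplying $f_v$ is bounded. By (3.5), $\int(\tilde f_1-\tilde f_0)^2\to0$. Since $T_n$ is bounded in probability and $A$ is arbitrary,
$$(f_1/f_0)\exp(-T_n/2+\kappa/4)\to1$$
in $P_{n,0}$-probability. This is the required expansion. □

REMARK. Call an estimator $\tilde\theta_n$ *regular* if $n^{1/2}(\tilde\theta_n-\theta)-h$ has a limit law under $P_{n,h}$ that is the same for all $h$. By Theorem 3.1 and the convolution theorem of Hájek (1970), that law is the convolution of $N(0,\mathcal I^{-1})$ with another law. The family $P_{n,h}$ changes the errors only by a constant. The bound therefore applies to estimators that use the law of the error process up to location. If $\mu=0$, it applies even when that law is completely known.

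## 4. Application to recursive estimation.

The estimator is produced by overlapping runs. Run $k$ starts at time $n_k$ from a point $x_k$, which it holds fixed, and it supplies the estimates for $n_{k+1}\le n<n_{k+2}$. Take $x_1=0$.

**B1.** Put $r_t=Y_t-F(Z_t,x_k)$, and let $\hat b_t$ and $\hat\phi_t$ be $\dot F(Z_t,x_k)$ and $\phi_t(r)$ with their averages subtracted. Define

$$\hat R(j)=\mathrm{av}\,\hat b_t\hat b_{t+j}',\qquad \hat g=\mathrm{av}\,(\hat b_t\otimes\hat\phi_t),\qquad \hat G=\sum_{|j|\le K}\hat R(j)\otimes\mathrm{av}\,\partial_j\phi_t(r).$$

Let $\hat\Omega$ be $K^{-1}I$ plus the symmetric part of $\sum_{|j|\le L}\hat R(j)\otimes\mathrm{av}\,\hat\phi_t\hat\phi_{t+j}'$. Then

$$\hat{\mathcal I}_n=\hat G'\hat\Omega^{-1}\hat G,\qquad \hat\theta_n=x_k+\hat{\mathcal I}_n^{-1}\hat G'\hat\Omega^{-1}\hat g. \tag{4.1}$$

If an average or an inverse is undefined, put $\hat\theta_n=x_k$.

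**B2.** Let $\mathcal G$ consist of the points of $L^{-12}\mathbb Z^p$ with norm at most $L$. For $x,x^*\in\mathcal G$, let $D(x,x^*)$ be the sample covariance, over $\mathcal N$ at time $n=n_{k+1}$, of
$$\arctan\{F(Z_t,x^*)-F(Z_t,x)\}\quad\text{and}\quad\arctan\{Y_t-F(Z_t,x)\}.$$
Accept $x$ if $\max_{x^*}D(x,x^*)\le L^{-8}$. Let $y_k$ be an accepted point of smallest norm, or $0$ if there is none.

**B3.** Put $x_{k+1}=\hat\theta_{n_{k+1}}$ if $\|\hat\theta_{n_{k+1}}-y_k\|\le L_k^{-3}$, and $x_{k+1}=y_k$ otherwise.

REMARK. After the centerings are multiplied out, every quantity above is a function of running sums. Each sum is updated from the last $4L+1$ residuals and gradients, or from the current observation. At most two runs are active at once. The number of stored reals, and the number of arithmetic operations and function evaluations per observation, are thus bounded by a polynomial in $L_k$. They can be made $O(\omega_n)$ for any prescribed $\omega_n\uparrow\infty$.

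**LEMMA 4.1.** *Almost surely, $\|y_k-\theta\|=O(L_k^{-4})$.*

PROOF. Let $\Phi(v)=\mathrm{av}\,\arctan(e_t+v)$, a bounded increasing function with Lipschitz constant $1$. Let $Z$ have the law of $Z_0$, and hold $e$ fixed. Define
$$D_0(x,x^*)=\mathrm{Cov}\big(\arctan\{F(Z,x^*)-F(Z,x)\},\ \Phi\{F(Z,\theta)-F(Z,x)\}\big).$$
By Lemma 3.2, $D=D_0+O(\eta_n)$ uniformly on the grid.

If $\|x-\theta\|\le1$, then $|D_0(x,x^*)|\le C\|x-\theta\|$ for all $x^*$. So the grid point nearest $\theta$ is eventually accepted, and eventually $\|y_k\|\le\|\theta\|+1$.

Let $\|x\|\le\|\theta\|+1$ and $\xi=F(Z,\theta)-F(Z,x)$, so that $|\xi|\le U\|x-\theta\|$, where $U$ is the envelope at $Z$. By A3, A4 and compactness, $\mathrm{Var}\,\xi\ge c\|x-\theta\|^2$ for some $c>0$. With $(\tilde\xi,\tilde U)$ an independent copy of $(\xi,U)$,

$$D_0(x,\theta)=\tfrac12E\big[(\arctan\xi-\arctan\tilde\xi)(\Phi(\xi)-\Phi(\tilde\xi))\big],$$

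and the integrand is nonnegative. Choose $A$, independent of $x$, so large that
$$E[(\xi-\tilde\xi)^2;\ \max(U,\tilde U)\le A]\ge c\|x-\theta\|^2.$$
On this event $\xi$ and $\tilde\xi$ lie in a fixed bounded interval. There the derivative of $\Phi$ is eventually bounded away from zero, since by the ergodic theorem half the errors lie in a fixed bounded set. Hence $D_0(x,\theta)\ge c_1\|x-\theta\|^2$ for large $k$, with $c_1>0$.

Replacing $\theta$ by its nearest grid point in the second argument changes $D_0$ by $O(L^{-12})$. Acceptance of $y_k$ therefore gives
$$c_1\|y_k-\theta\|^2\le L^{-8}+O(L^{-12}+\eta_n).\qquad\square$$

NOTATION. Put $\delta_k=\|x_k-\theta\|$, $\;H=\mathcal I_n^{-1}G'\Omega^{-1}$ and $\hat H=\hat{\mathcal I}_n^{-1}\hat G'\hat\Omega^{-1}$.

**LEMMA 4.2.** *Along those $k$ for which $\delta_k\le L^{-2}$, the inverses in (4.1) eventually exist, and*

$$\|\hat{\mathcal I}_n-\mathcal I_n\|+\|\hat H-H\|\lesssim L^{-\gamma},\qquad \|\hat Hg\|\lesssim\eta_n,$$

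$$\|\hat\theta_n-\theta-\hat Hg\|\lesssim\delta_k^2+\eta_n\delta_k.$$

PROOF. Regard the averages in B1 as functions of $x=x_k$ on $\|x-\theta\|\le1$. By Hölder's inequality, their first derivatives, and the second derivatives of $\hat g$, are bounded by $CK^CN^{-1}\sum_{t\le n}U_t^3\lesssim1$. These bounds are uniform in $x$, so the dependence of $x_k$ on the data does not matter.

At $x=\theta$ we have $\hat g=g$. Lemma 3.2 gives $\|g\|\lesssim\eta_n$ and $\|\hat R(j)-R(j)\|\lesssim\eta_n$ for $|j|\le L$. The derivative of $\hat g$ at $\theta$ is

$$\mathrm{av}\,\{(\ddot F(Z_t,\theta)-E\ddot F(Z_0,\theta))\otimes\phi_t^c\}-\sum_{|j|\le K}\mathrm{av}\,\{(b_t-\mathrm{av}\,b)(b_{t+j}+\mu)'\otimes\partial_j\phi_t\}.$$

By Lemma 3.2 again, it differs from $-G$ by a matrix of norm $\lesssim\eta_n$. At $x=x_k$, therefore,

$$\|\hat g-g+G(x_k-\theta)\|\lesssim\delta_k^2+\eta_n\delta_k,\qquad \|\hat G-G\|\lesssim\delta_k+\eta_n, \tag{4.2}$$

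$$\|\hat\Omega-\Omega\|\lesssim L(\delta_k+\eta_n)+L^{-\gamma}\lesssim L^{-\gamma}.$$

In the last line, $L^{-\gamma}$ accounts for the omitted lags, by (2.1), and the end terms of $\mathcal N$ are absorbed in $L\eta_n$.

Since $\|G\|+\|\Omega^{-1}\|\lesssim1$, and $\mathcal I_n^{-1}$ is eventually bounded by Lemma 3.3, the inverses exist and the first two bounds follow. Finally, $\hat H\hat G=I$, so
$$\hat\theta_n-\theta=\hat H\{\hat g+\hat G(x_k-\theta)\}.$$
The third bound now follows from (4.2). □

**THEOREM 4.1.** *Assume A1 to A4, and define $\hat\theta_n$ by B1 to B3.*

*(i) Almost surely $\|\hat\theta_n-\theta\|=O(n^{-1/2}(\log n)^C)$. Also, $n^{1/2}(\hat\theta_n-\theta)$ is bounded in probability.*

*(ii) If $J<\infty$, then $\hat{\mathcal I}_n\to\mathcal I$ in probability and*
$$n^{1/2}(\hat\theta_n-\theta)=\mathcal I^{-1}\Delta_n+o_P(1)\to N(0,\mathcal I^{-1}).$$
*The estimator is regular, and so attains the bound following Theorem 3.1.*

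*(iii) If $J=\infty$ and A5 holds, then $n^{1/2}(\hat\theta_n-\theta)\to0$ in probability.*

PROOF. By Lemma 4.1 and B3, almost surely $\delta_k=O(L_k^{-3})$. Thus Lemma 4.2 applies to all large $k$, and it gives
$$\|\hat\theta_{n_{k+1}}-\theta\|\lesssim\delta_k^2+\eta_{n_{k+1}}.$$
The right side, even after multiplication by $K^C$, is $o(L_k^{-3})$. So the first alternative of B3 is eventually always taken, and for large $k$,

$$\delta_{k+1}\le\delta_k^{3/2}+n_{k+1}^{-2/5}. \tag{4.3}$$

If the first term in (4.3) were the larger for all large $k$, then $\delta_k$ would decrease doubly exponentially, and that term would eventually be the smaller. Hence $\delta_k\le2n_k^{-2/5}$ for arbitrarily large $k$. By (4.3) this inequality then persists, since $(2n_k^{-2/5})^{3/2}\le n_{k+1}^{-2/5}$ for large $k$.

It follows that $\delta_k=O(n^{-1/3})$ for $n<n_{k+2}$. By Lemma 4.2, almost surely
$$\hat\theta_n-\theta=\hat Hg+o(n^{-1/2}),$$
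which proves the almost sure rate in (i). Since $\|\hat H-H\|\lesssim L^{-\gamma}$ and $E\|g\|^2\le CK/N$,

$$n^{1/2}(\hat\theta_n-\theta)=n^{1/2}Hg+o_P(1). \tag{4.4}$$

Given $e$, the vector $N^{1/2}Hg$ has mean zero and covariance matrix
$$HVH'\le H\Omega H'=\mathcal I_n^{-1}.$$
Lemma 3.3 and the conditional Chebyshev inequality now give the rest of (i), and (iii).

If $J<\infty$, then (4.4) and Lemmas 3.4 and 4.2 give the limits in (ii). By Theorem 3.1 and Le Cam's third lemma, $n^{1/2}(\hat\theta_n-\theta)\to N(h,\mathcal I^{-1})$ under $P_{n,h}$. This is regularity. □

REMARK. When $J<\infty$, the ellipsoids
$$\{x:\ n(\hat\theta_n-x)'\hat{\mathcal I}_n(\hat\theta_n-x)\le\chi^2_{p,1-a}\}$$
are recursively computed confidence sets of asymptotic level $1-a$. When $J=\infty$, the best rate faster than $n^{-1/2}$ is not determined here, and without A5 only (i) is asserted.

EXAMPLE (independent regressors). If the $Z_t$ are iid, then A5 follows from A4, and $\mathcal I=JR(0)$. The limiting covariance matrix is $J^{-1}R(0)^{-1}$ for every stationary ergodic error sequence, with $1/\infty=0$. For iid errors this is the classical adaptive bound. If $e_0$ has no density, then $J=\infty$ by Lemma 3.1.

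For a case outside the earlier theory, let $e_t=a_t\epsilon_t$. Here the $\epsilon_t$ are iid standard normal, and $\{a_t\}$ is any independent stationary ergodic sequence bounded away from $0$ and $\infty$. The errors are uncorrelated, so generalized least squares gains nothing over least squares. Integration by parts given $\{a_t\}$ shows that $s_0=E(\epsilon_0/a_0\mid e)$, so $J<\infty$. Since $Ee_0s_0=1$, we have $J\ge1/Ee_0^2$. Equality would force $e_0$ to be normal, and hence $a_0^2$ to be constant. In every other case $\hat\theta_n$ is strictly more accurate than least squares. □

EXAMPLE (generalized least squares). Suppose that $J<\infty$ and that the errors have finite variance and spectral density $f$. Apply (3.1) to $u^{-1}\sin(uy_0)$ and let $u\to0$. This shows that $Ee_0s_j$ is $1$ for $j=0$ and $0$ otherwise. The cross-spectral density of $e$ and $s$ is thus $1/(2\pi)$, so the spectral measure of $s$ dominates $d\lambda/(4\pi^2f)$. Therefore

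$$h'\mathcal Ih\ \ge\ \frac1{4\pi^2}\int_{-\pi}^{\pi}\frac{m_h(\lambda)}{f(\lambda)}\,d\lambda.$$

The right side is the information used by generalized least squares with known spectrum and an unknown intercept. For Gaussian errors, $s_t$ is the linear filter of the centered errors with transfer function $1/(2\pi f)$, and equality holds. □

## REFERENCES

ALBERT, A.E. and GARDNER, L.A., JR. (1967). *Stochastic Approximation and Nonlinear Regression.* M.I.T. Press, Cambridge, Mass.

BICKEL, P.J. (1982). On adaptive estimation. *Ann. Statist.* 10 647-671.

CÉNAC, P., GODICHON-BAGGIONI, A. and PORTIER, B. (2020). An efficient averaged stochastic Gauss-Newton algorithm for estimating parameters of non linear regressions models. arXiv:2006.12920.

DAVYDOV, YU.A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13 691-696.

DEDECKER, J. and RIO, E. (2000). On the functional central limit theorem for stationary processes. *Ann. Inst. H. Poincaré Probab. Statist.* 36 1-34.

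DROST, F.C., KLAASSEN, C.A.J. and WERKER, B.J.M. (1997). Adaptive estimation in time-series models. *Ann. Statist.* 25 786-817.

FABIAN, V. (1973). Asymptotically efficient stochastic approximation; the RM case. *Ann. Statist.* 1 486-495.

FEUERVERGER, A. (1990). An efficiency result for the empirical characteristic function in stationary time-series models. *Canad. J. Statist.* 18 155-161.

GOLDENSHLUGER, A.V. and POLYAK, B.T. (1993). Estimation of regression parameters with arbitrary noise. *Math. Methods Statist.* 2 18-29.

HÁJEK, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* 14 323-330.

HANNAN, E.J. (1971). Non-linear time series regression. *J. Appl. Probab.* 8 767-780.

HIDALGO, J. and ROBINSON, P.M. (2002). Adapting to unknown disturbance autocorrelation in regression with long memory. *Econometrica* 70 1545-1581.

HUBER, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35 73-101.

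KREISS, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Ann. Statist.* 15 112-133.

NEWEY, W.K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* 38 301-339.

ROBINSON, P.M. (2005). Efficiency improvements in inference on stationary and nonstationary fractional time series. *Ann. Statist.* 33 1800-1842.

ROBINSON, P.M. and HIDALGO, F.J. (1997). Time series regression with long-range dependence. *Ann. Statist.* 25 77-104.

RUPPERT, D. (undated). Convergence of recursive estimators with applications to nonlinear regression. Report, University of North Carolina.

SERFLING, R.J. (1970). Moment inequalities for the maximum cumulative sum. *Ann. Math. Statist.* 41 1227-1234.

STEIGERWALD, D.G. (1992). Adaptive estimation in time series regression models. *J. Econometrics* 54 251-275.

STEIN, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1 187-195.

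STONE, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3 267-284.
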